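# Estimating Arbitrary Linear Images of Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector with at most $s$ nonzero blocks is observed in Gaussian noise, and the task is to estimate its image under a linear map. The minimax risk is known when the map is scalar or the identity, but published bounds differ polynomially even for the sum of the blocks. This paper determines the risk for every linear map, every norm and every block size, up to a factor $O(\log(2d))$, where $d$ is the output dimension. The answer is the largest of a sequence of entropy numbers of explicit sets. The factor does not depend on the number of blocks or on the sparsity, and it reduces to a constant for arbitrary weighted sums in Euclidean norm and for plain sums in $\ell_\nu$ norms, $2<\nu<\infty$. The same argument characterizes the risk of every Gaussian linear inverse problem over a compact symmetric convex set.

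## 1 INTRODUCTION

Functional estimation is the version of the sparse normal means problem in which only certain aggregates of the unknown vector matter. For example, the coordinates could be the effects of a change to a model on individual tasks, most of them zero, and the aggregates could be the resulting changes in a collection of overlapping benchmark scores. We study the problem for an arbitrary linear map $L$, with the error measured in an arbitrary norm.

Existing theory covers two extremes. When $L$ is scalar, the risk is set by a test between two sparse mixtures. When $L$ is the identity, it is set by a packing of sparse vectors. Neither argument handles the maps in between. A single test cannot see errors that accumulate over many output directions, and a packing of sparse vectors cannot see the weak, scattered signals that make sums hard to estimate. Even for the sum of $n$ blocks of dimension $p$, Collier and Dalalyan (2019) leave open a gap that can be as large as a factor $p$.

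We show that one formula covers all maps and norms. For each $k\ge0$, consider the values of $L$ that can be produced by sparse signals, fixed or random, at an information cost of about $2^k$. Let $e_k$ be the accuracy to which these values can be described with $2^k$ bits. Then the minimax root mean squared error $R$ satisfies
$$c\,\sup_k e_k\ \le\ R\ \le\ C\sum_k e_k ,$$
and only $O(\log(2d))$ terms of the sum matter.

Our contributions are:

- A lower bound, specific to the map and the norm, that combines packings with sparse mixtures.
- An upper bound that matches it within $O(\log(2d))$ for every norm, and within $O(\sqrt{\log(2d)})$ for Euclidean norms.
- The same characterization for linear inverse problems over compact symmetric convex sets.
- Explicit rates, sharp up to constants, for weighted sums of blocks and for sums in $\ell_\nu$ norms.

The results are statistical. The estimator knows $s$, and we do not claim that it is efficiently computable.

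## 2 PROBLEM SETUP

A vector $\theta\in V=(\mathbb R^p)^n$ consists of blocks $\theta_1,\dots,\theta_n\in\mathbb R^p$. For $1\le s\le n$, let $\Theta_s$ be the set of vectors with at most $s$ nonzero blocks. Ordinary sparsity is the case $p=1$. We observe $Y=\theta+\xi$, where $\xi$ is standard Gaussian. Given a linear map $L:V\to\mathbb R^d$ and a norm $\|\cdot\|$ on $\mathbb R^d$, the *minimax risk* is
$$R=\inf_{\widehat L}\ \sup_{\theta\in\Theta_s}\big(\mathbb E_\theta\|\widehat L(Y)-L\theta\|^2\big)^{1/2}.$$
Noise of standard deviation $\sigma$ multiplies $R$ by $\sigma$.

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $\gamma$ for the standard Gaussian measure in any dimension. Logarithms are natural unless marked. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

Most earlier work takes $d=1$. Following Cai and Low (2004), Collier et al. (2017) proved $R^2\asymp s^2\log(1+n/s^2)$ for the sum of the coordinates, and Xie and Huang (2025) found the sharp rate for arbitrary scalar loadings. Polyanskiy and Wu (2019) explain by duality why two-mixture lower bounds are tight for many scalar functionals. For $L\theta=\sum_i\theta_i\in\mathbb R^p$, Collier and Dalalyan (2019) place $R^2$ between $sp+\min(s^2,n)$ and $sp+\min(s^2,np)$, up to logarithms. The identity map is classical (Donoho et al., 1992; Lounici et al., 2011).

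The picture is similar for convex parameter sets. Donoho (1994) treats scalar maps through a modulus of continuity. Metric entropy gives the risk when the loss is the information distance of the model (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023). For general maps, Juditsky and Nemirovski (2018, 2020) obtain near-optimal estimators when the set and the norm have special structure, such as a description by quadratic constraints. We know of no earlier characterization for all maps and norms, in either the sparse or the convex setting.

## 3 MOTIVATION

### 3.1 Two maps with the same spectrum

One might hope to read off $R$ from the singular values of $L$ and the scalar risks of its rows. The following example rules this out. Take $p=1$, $s$ a power of two, $d=s^3$, $n=s^5$ and the Euclidean norm. Let $H$ be a $d\times d$ Hadamard matrix, let $E_1,\dots,E_{s^2}$ be diagonal sign matrices, and put
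$$L_1=[\,H\ \ H\ \cdots\ H\,],\qquad L_2=[\,E_1H\ \ E_2H\ \cdots\ E_{s^2}H\,].$$
Both matrices satisfy $LL^\top=nI$. Both have entries $\pm1$, so all their rows have the same scalar risk.

The matrix $L_1$ contains $s^2$ copies of one column of length $\sqrt d$. Restricting $\theta$ to those coordinates and applying the scalar lower bound gives $R^2\gtrsim ds^2$.

For $L_2$, Hoeffding's inequality lets us choose the signs so that distinct columns have inner product $O(\sqrt{d\log n})$. Then $|L_2x|^2\lesssim d|x|^2$ for all $2s$-sparse $x$. Applying $L_2$ to the $s$ largest entries of $Y$ in absolute value therefore gives $R^2\lesssim ds\log n$.

The difference is that $L_1$ can turn many different sparse vectors into the same output. A signal drawn at random from among them is hard to detect, although each one is far from zero. A general formula must therefore account for the means of random sparse signals.

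### 3.2 Map-Dependent Lower Bound

Suppose that a block equals $a$ with probability $q$ and is zero otherwise. The $\chi^2$ divergence of its observation from pure noise is $q^2(e^{|a|^2}-1)$. This is at most $\rho^2$ exactly when the mean $qa$ has length at most
$$\psi(q,\rho)=q\sqrt{\log(1+\rho^2/q^2)},\qquad \psi(0,\rho)=0 .$$
The function $f(x)=\sqrt{\log(1+x^2)}$ is increasing and concave on $[0,\infty)$, since $f'(x)^2=e^{-u}(1-e^{-u})/u$ with $u=\log(1+x^2)$. Hence $\psi(q,\rho)=qf(\rho/q)$ is concave, positively homogeneous and nondecreasing in each argument. Also $\psi(q,\rho)\le\rho$.

**Definition 1.** For $r\ge0$, the *sparse* and *diffuse* sets are
$$S(r)=\{m\in\Theta_s:|m|\le r\},$$
$$D(r)=\Big\{m\in V:\ \exists\,q,\rho\in[0,1]^n\text{ with }\sum_iq_i\le s,\ \sum_i\rho_i^2\le r^2,\ |m_i|\le\psi(q_i,\rho_i)\ \forall i\Big\}.$$
Put $T(r)=L(S(r)\cup D(r))$ and $T_k=T(2^{k/2})$ for integers $k\ge0$. Let $e_k$ be the least $\varepsilon$ such that $2^{2^k}$ closed $\|\cdot\|$-balls of radius $\varepsilon$ cover $T_k$. Finally, let $w_k=\sup_{x\in T_k}\|x\|$ and $e_*=\sup_ke_k$.

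Each $T(r)$ is compact, symmetric and star-shaped about $0$. Since $\psi(q,t\rho)\le t\psi(q,\rho)$ for $t\ge1$,
$$T(r)\subset T(tr)\subset t\,T(r)\qquad(t\ge1).\tag{1}$$
The set $T_0$ contains a segment of length $2w_0$. Together with the volumetric covering bound, this gives
$$w_0\le2e_0,\qquad e_k\le3w_k\,2^{-2^k/d}.\tag{2}$$

**Theorem 1** (Lower bound). *For all $n,p,s,d$, every linear map $L$ and every norm, $R\ge e_*/5600$.*

Appendix A contains the proof. It applies Fano's method to sparse mixtures of the kind used by Cai and Low (2004) and Collier et al. (2017). The difficulty is that $L\theta$ is random under each mixture, and in a general norm its fluctuation could exceed the separation between the means. We show that this fluctuation is itself $O(R)$.

## 4 ESTIMATOR AND ANALYSIS

The estimator comes from the minimax theorem, so it is enough to control the posterior mean under every finitely supported prior. Let $\theta'$ be a fresh draw from the posterior. Then $\xi'=Y-\theta'$ is again standard Gaussian, and
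$$X=\theta-\theta'=\xi'-\xi .$$
Thus $X$ is a difference of two Gaussian vectors that agree outside $2s$ blocks. We bound $LX$ using a chain of partitions of the values of $X$.

Comparison with a posterior draw is a familiar device (Jalal et al., 2021; Mossel et al., 2022). So are bounding conditional means by information (Russo and Zou, 2016) and chaining (Dudley, 1967; Asadi et al., 2018). Here the chain is built from fine to coarse, and each stage quantizes the conditional means of the preceding stage. A cell of probability $e^{-2^k}$ can shift the two Gaussians only a little, so the set to be covered shrinks along the chain.

**Theorem 2** (Upper bound). *For all $n,p,s,d$, every linear map $L$, every norm and every $k\ge0$,*
$$R\le C\Big(w_k+\sum_{l\ge k}e_l\Big).$$
*If the norm comes from an inner product, then $R^2\le C\big(w_k^2+\sum_{l\ge k}e_l^2\big)$.*

The sum pays for merging cells until about $2^k$ bits remain, and $w_k$ pays for discarding those bits. The proof is in Appendix B.

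**Corollary 1.** *For every map and norm, $c\,e_*\le R\le C\,e_*\log(2d)$. For inner product norms, $\log(2d)$ may be replaced by $\sqrt{\log(2d)}$.*

*Proof.* Take $k=0$ in Theorem 2. If $2^l\ge d^2$, then (1) and (2) give $e_l\le6e_0\,2^{l/2}2^{-2^{l/2}}$, and these terms sum to $O(e_0)$. There are $O(\log(2d))$ other terms, and $w_0\le 2e_0$. ∎

Each of the two bounds can be off by the full logarithmic factor. Take $p=1$, $s=n=d=2^{J+1}-1$ and $L=I$. Then $T(r)=rB_2$, and $R^2=\mathbb E\|\xi\|^2$ by Anderson's lemma. Divide the coordinates into groups $x^{(0)},\dots,x^{(J)}$ of sizes $1,2,\dots,2^J$.

- For $\|x\|=\sum_j2^{-j/2}|x^{(j)}|$ we have $R\gtrsim J$ but $e_*\lesssim1$. To bound $e_k$, cover each group $j\le k-4$ to Euclidean accuracy $2^{j-k/2}$ using $2^j(k-j+2)$ bits, and ignore the other groups.
- For $\|x\|=\max_j2^{-j/2}|x^{(j)}|$ we have $R\lesssim1$. But $w_k=2^{k/2}$, and comparing volumes in group $k$ gives $e_k\ge1/2$ for $k\le J$. So the upper bound is at least of order $J$.

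This is the usual gap between the bounds of Sudakov and Dudley.

A shorter form of the same proof handles convex sets with an arbitrary observation matrix (Appendix C).

**Theorem 3** (Convex sets). *Let $K$ be a compact convex subset of a Euclidean space with $K=-K$. Suppose that we observe $Y=\Phi\theta+\xi$ with $\theta\in K$, where $\Phi$ is any matrix. Then Theorems 1 and 2 and Corollary 1 hold for the minimax risk of estimating $L\theta$ over $K$, with*
$$T(r)=\{L\theta:\ \theta\in K,\ |\Phi\theta|\le r\}.$$

For $d=1$ this reads $R\asymp w_0$, which is the modulus of continuity of Donoho (1994).

## 5 APPLICATIONS

### 5.1 Weighted sums of blocks

**Corollary 2.** *Let $L\theta=\sum_i\eta_i\theta_i\in\mathbb R^p$ with $|\eta_1|\ge\dots\ge|\eta_n|$, and use the Euclidean norm. Then*
$$R\asymp\Big(p\sum_{i\le s}\eta_i^2\Big)^{1/2}+\max\Big\{\sum_i|\eta_i|\,\psi(q_i,\rho_i):\ q,\rho\in[0,1]^n,\ \sum_iq_i\le s,\ \sum_i\rho_i^2\le p\Big\}.$$

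*Proof.* Applying one orthogonal map to all blocks preserves $S(r)$ and $D(r)$. Hence $T(r)=v(r)B_2$ for some radius $v(r)$, and the displayed quantity is of order $v(\sqrt p)$.

Take $k=\lfloor\log_2p\rfloor$, so that $w_k\asymp v(\sqrt p)$ by (1). Comparing volumes gives $e_k\ge w_k/2$, while (1) and (2) give $\sum_{l\ge k}e_l\lesssim w_k$. Apply Theorems 1 and 2. ∎

This extends the Gaussian rate of Xie and Huang (2025) to all block sizes. If all $\eta_i=1$, concavity lets us take $q$ and $\rho$ constant, which gives
$$v(r)\asymp r\sqrt s+s\sqrt{\log(1+nr^2/s^2)}.\tag{3}$$
(The constraint $\rho_i\le1$ matters only when $r^2>n$. In that case the first term dominates, because $\log(1+x^2)\le x$.) Setting $r^2=p$ gives $R^2\asymp sp+s^2\log(1+np/s^2)$, the special case raised by Collier and Dalalyan (2019).

### 5.2 Sums in other norms

In the next example, the decisive scale can lie strictly between one bit and $d$ bits.

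**Corollary 3.** *Let $L\theta=\sum_i\theta_i$, and use the $\ell_\nu$ norm on $\mathbb R^p$ with $2<\nu<\infty$. Put $\alpha=\frac12-\frac1\nu$ and $\tau=\min\{p,\max\{\log(ep),s^2/n\}\}$. With constants depending only on $\nu$,*
$$R\asymp\sqrt s\,p^{1/\nu}+s\sqrt{\log(1+n\tau/s^2)}\,\Big(\frac{\log(1+p/\tau)}{\tau}\Big)^{\alpha}.$$

*Proof.* Let $\varepsilon(t)$ be the least radius of $2^t$ $\ell_\nu$-balls covering $B_2\subset\mathbb R^p$. Schütt (1984) proved that $\varepsilon(t)$ is of order

- $1$ for $1\le t\le\log(ep)$,
- $(\log(1+p/t)/t)^\alpha$ for $\log(ep)\le t\le p$,
- $2^{-t/p}p^{-\alpha}$ for $t\ge p$.

By (3), with $t=2^l$ and $u(t)=s\sqrt{\log(1+nt/s^2)}$,
$$e_l\asymp\sqrt{st}\,\varepsilon(t)+u(t)\,\varepsilon(t).$$
Taking $t\asymp p$ and $t\asymp\tau$ in Theorem 1 gives the lower bound.

For the upper bound, use Theorem 2 with $2^k\asymp\log(ep)$, so that $w_k\asymp e_k$. The terms with $t>p$ sum to at most a constant times the term at $t\asymp p$. For $t\le t'\le p$ in the remaining range,
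$$\sqrt t\,\varepsilon(t)\lesssim(t/t')^{1/\nu}\big(1+\log(t'/t)\big)^\alpha\sqrt{t'}\,\varepsilon(t').$$
Hence the first summands total $O(\sqrt{sp}\,\varepsilon(p))$. Since $u(t)\asymp\sqrt{nt}$ for $t\le s^2/n$, the second summands with $t\le\tau$ total $O(u(\tau)\varepsilon(\tau))$. Finally, if $\tau<t\le p$, then $\tau\ge s^2/n$ and
$$u(t)\varepsilon(t)\lesssim(\tau/t)^\alpha\big(1+\log(t/\tau)\big)^{1/2}u(\tau)\varepsilon(\tau).$$
These terms also total $O(u(\tau)\varepsilon(\tau))$ over dyadic $t$. ∎

### 5.3 Sparsity versus its convex relaxation

**Corollary 4.** *Let $p=1$, and let $R_K$ be the minimax risk over $K=\{\theta:\max_i|\theta_i|\le1,\ \sum_i|\theta_i|\le s\}$. For every map and norm,*
$$\frac{R_K}{\log(2d)}\ \lesssim\ R\ \lesssim\ \sqrt{\log(en)}\,\log(2d)\,R_K .$$

*Proof.* Let $e_k^K$ be the entropy numbers of Theorem 3 with $\Phi=I$. By Corollary 1 and Theorem 3, it suffices to compare $e_*$ with $e_*^K$. Taking $q_i=\rho_i=|\theta_i|$ shows that $K\cap rB_2\subset D(r)/\sqrt{\log2}$. So $e_*^K\lesssim e_*$.

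Conversely, put $\kappa^2=2\log_2(2n+1)$. By concavity, $\sum_i\psi(q_i,\rho_i)\le\psi(s,n)\le\kappa s$, so $D(r)\subset\kappa K\cap rB_2$.

Next, round the entries of $m\in S(r)$ toward zero to multiples of $\kappa$. The remainder lies in $\kappa K\cap rB_2$. The rounded vector is $\kappa z$, where $z$ is an integer vector with $\sum_i|z_i|\le r^2/\kappa^2$. There are at most $(2n+1)^{r^2/\kappa^2}=2^{r^2/2}$ such vectors. Taking $r^2=2^{k+1}$ gives $e_{k+1}\le\kappa e_k^K$. Taking $r=1$ forces $z=0$ and gives $e_0\le w_0\le2\kappa e_0^K$. ∎

## A Proof of Lower Bound

Fix $R'>R$ and an estimator $\widehat L$ whose root mean squared error is at most $R'$ on $\Theta_s$. We first attach a prior to each point of $T(r)$.

**Lemma 1.** *For every $x\in T(r)$ there is a prior on $V$ under which*

1. $\mathbb P(\theta\notin\Theta_s)\le1/20$,
2. $\mathrm{KL}(\mathrm{law}(Y)\,\|\,\gamma)\le r^2/400$,
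3. $\mathbb E\|L\theta-x/40\|\le5R'$.

*Proof.* Write $x=Lm$. If $m\in S(r)$, use the point mass at $m/40$.

Otherwise $m\in D(r)$, with some $q,\rho$ as in Definition 1. Blocks with $q_i=0$ have $m_i=0$, and we set $\theta_i=0$ there. For the other blocks, put
$$a_i=\frac{m_i}{2q_i},\qquad b_i=\frac{q_i}{20},\qquad\theta_i=B_ia_i,$$
with independent $B_i\sim\mathrm{Bernoulli}(b_i)$. Then $\mathbb E\theta=m/40$, and Markov's inequality gives (1) of the lemma. We have $e^{|a_i|^2}\le(1+\rho_i^2/q_i^2)^{1/4}$. Bounding KL by $\chi^2$ in each block gives
$$\mathrm{KL}(\mathrm{law}(Y)\,\|\,\gamma)\le\sum_ib_i^2(e^{|a_i|^2}-1)\le r^2/400,$$
which is the second claim.

For the third claim, draw $B'$ from the posterior of $B$, independently of $B$ given $Y$, and let $\theta_i'=B_i'a_i$. The pairs $(B_i,B_i')$ are independent across $i$, and each $\Delta_i=B_i-B_i'$ is symmetric.

Let $\Lambda_i$ be the likelihood ratio of $N(a_i,I)$ to $N(0,I)$ at $Y_i$. Then $\mathbb P(B_i'=1\mid Y)\le b_i\Lambda_i/(1-b_i)$. Also $\mathbb E[\Lambda_i\mid B_i=1]=e^{|a_i|^2}\le2/q_i$, because $\rho_i\le1$. Hence $\mathbb P(B_i'=1\mid B_i=1)\le2/19$, and
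$$\mathbb P(\Delta_i\ne0)\ge b_i.\tag{4}$$

Let $y_i$ be the image under $L$ of the vector with $a_i$ in block $i$ and zeros elsewhere. Put $W=\sum_i\Delta_iy_i=L(\theta-\theta')$. With independent random signs $\epsilon_i$,
$$\mathbb E\|L\theta-x/40\|\le2\,\mathbb E\Big\|\sum_i\epsilon_iB_iy_i\Big\|\le2\,\mathbb E\|W\|.\tag{5}$$
The first inequality is symmetrization. For the second, (4) shows that $(\epsilon_iB_i)$ has the law of an independent thinning of $(\Delta_i)$. By Jensen's inequality, deleting independent centered summands cannot increase the expected norm.

It remains to bound $\mathbb E\|W\|$. Let $U=\{i:B_i=1\text{ or }B_i'=1\}$ and $N=\#U$, so that $\mathbb EN\le s/10$. If $N\le s$, then both $\theta$ and $\theta'$ lie in $\Theta_s$. Since $(\theta',Y)$ has the same law as $(\theta,Y)$, the triangle inequality through $\widehat L(Y)$ gives
$$\mathbb E\big[\|W\|\mathbf 1_{N\le s}\big]\le2R'.$$
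For the event $N>s$, use the identity $(N-1)W=\sum_{i\in U}(W-\Delta_iy_i)$. The event $\{i\in U\}$ is independent of $W-\Delta_iy_i$, so
$$s\,\mathbb E\big[\|W\|\mathbf 1_{N>s}\big]\le\sum_i\mathbb P(i\in U)\,\mathbb E\|W-\Delta_iy_i\|\le\frac s{10}\,\mathbb E\|W\| .$$
Therefore $\mathbb E\|W\|\le20R'/9$, and (5) gives the third claim. ∎

*Proof of Theorem 1.* Suppose that $e_k>\varepsilon:=5600R'$ for some $k$. A maximal subset of $T_k$ with pairwise distances greater than $\varepsilon$ is an $\varepsilon$-cover. It therefore has $M>2^{2^k}$ points $x_1,\dots,x_M$.

Let $P_j$ be the law of $Y$ under the prior of Lemma 1 for $x_j$, and define
$$F_j=\{\|\widehat L(Y)-x_j/40\|\le70R'\}.$$
These events are disjoint, so $\gamma(F_j)\le1/M$ for some $j$. Fix this $j$.

If $F_j$ fails, then one of the following occurs:

- $\theta\notin\Theta_s$;
- $\theta\in\Theta_s$ and $\|\widehat L-L\theta\|>20R'$;
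- $\|L\theta-x_j/40\|>50R'$.

By Lemma 1 and Markov's inequality, these have probabilities at most $0.05$, $0.05$ and $0.1$. Thus $P_j(F_j)\ge0.8$. The binary entropy of $0.8$ is less than $0.51$, and $M\ge3$, so data processing gives
$$\mathrm{KL}(P_j\|\gamma)\ge0.8\log M-0.51\ge\tfrac13\log M>2^k/5 .$$
This contradicts the bound $2^k/400$ from Lemma 1. Letting $R'$ decrease to $R$ finishes the proof. ∎

## B Proof of Upper Bound

We need two lemmas. The first is a standard form of the minimax theorem.

**Lemma 2.** *Suppose that, for every finitely supported prior on $\Theta_s$, the posterior mean of $L\theta$ has Bayes mean squared error at most $b$. Then $R^2\le b$.*

*Proof.* Fix $b'>b$ and a finite set $F\subset\Theta_s$ containing $0$. Consider the vectors in $\mathbb R^F$ that dominate, coordinatewise, the mean squared errors of some estimator. They form a convex set, because the loss is convex. If this set missed $(-\infty,b')^F$, a separating hyperplane would give a prior on $F$ that contradicts the hypothesis.

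So the set $\mathcal C_F$ of estimators with mean squared error at most $b'$ on $F$ is nonempty. It is convex, and it is bounded in $L^2(\gamma;\mathbb R^d)$ because $0\in F$. It is closed by Fatou's lemma, since each law of $Y$ is absolutely continuous with respect to $\gamma$. Hence it is weakly compact. The sets $\mathcal C_F$ have the finite intersection property, so they have a common element. Thus $R^2\le b'$. ∎

The second lemma compares two nearly Gaussian variables that usually agree.

**Lemma 3.** *Let $Z,Z'$ be real random variables with $\mathbb P(Z\ne Z')\le q\le1$ and $\mathrm{KL}(\mathrm{law}(Z)\|\gamma)+\mathrm{KL}(\mathrm{law}(Z')\|\gamma)\le\rho^2$. Then*
$$\mathbb EZ-\mathbb EZ'\le5\psi(q,\rho)+3\rho\sqrt q .$$

*Proof.* We may assume $q,\rho>0$. For $t>0$, let $h(x)=\mathrm{sign}(x)(|x|-t)_+$. Since $|x-h(x)|\le t$,
$$\mathbb EZ-\mathbb EZ'\le2tq+\mathbb Eh(Z)-\mathbb Eh(Z').$$
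Let $\varphi$ be the standard normal density, and let $0<\lambda\le t$. We use $\cosh z-1\le z^2e^z/2$ for $z\ge0$, and $\varphi(t+y)=e^{-t^2/2-ty}\varphi(y)$. These give
$$\int e^{\pm\lambda h}\,d\gamma=1+2\int_0^\infty(\cosh\lambda y-1)\,\varphi(t+y)\,dy\le1+\tfrac12\lambda^2e^{-t^2/2}.$$
Apply the Donsker–Varadhan inequality $\int f\,d\mu\le\mathrm{KL}(\mu\|\gamma)+\log\int e^fd\gamma$ to $\lambda h(Z)$ and to $-\lambda h(Z')$. This yields
$$\mathbb Eh(Z)-\mathbb Eh(Z')\le\rho^2/\lambda+\lambda e^{-t^2/2}.$$
With $\lambda=\min(t,\rho e^{t^2/4})$, we obtain
$$\mathbb EZ-\mathbb EZ'\le2tq+\rho^2/t+2\rho e^{-t^2/4}.$$
Choose $t=\sqrt{2\log(1+\rho^2/q^2)}+\rho/\sqrt q$. The first term equals $2\sqrt2\,\psi+2\rho\sqrt q$, and the second is at most $\rho\sqrt q$. The third is at most $2\rho/\sqrt{1+\rho^2/q^2}\le2\psi$, because $y/(1+y)\le\log(1+y)$. ∎

We also use the function $g(q)=q\sqrt{\log(e/q)}$, with $g(0)=0$. It is concave on $[0,1]$ and satisfies
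$$\psi(q,\rho)\le g(q)+\rho\sqrt q,\qquad g(q)\le\sqrt2\,\psi(q,\sqrt q).\tag{6}$$
The first inequality follows from $\log(1+\rho^2/q^2)\le\log(1/q)+\rho^2/q$. The second follows from $(1+1/q)^2\ge e/q$.

*Proof of Theorem 2.* Fix a finitely supported prior on $\Theta_s$. Draw $\theta'$ from the posterior, independently of $\theta$ given $Y$. Since $(\theta',Y)$ has the law of $(\theta,Y)$, the vector $\xi'=Y-\theta'$ is standard Gaussian.

The vector $X=\theta-\theta'=\xi'-\xi$ takes finitely many values and has at most $2s$ nonzero blocks. By Jensen's inequality, the Bayes mean squared error of the posterior mean is at most $\mathbb E\|LX\|^2$. By Lemma 2, it suffices to bound this quantity.

A *cell* is an event $A$ of positive probability that is determined by $X$. For a cell $A$, define
$$I(A)=\log\frac1{\mathbb P(A)},\qquad m(A)=\mathbb E[X\mid A],\qquad q_i(A)=\mathbb P(X_i\ne0\mid A),$$
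$$\rho_i(A)^2=\mathrm{KL}(\mathrm{law}(\xi_i\mid A)\,\|\,\gamma)+\mathrm{KL}(\mathrm{law}(\xi_i'\mid A)\,\|\,\gamma).$$
The entropy of a partition $\mathcal P$ into cells is $\mathsf H(\mathcal P)=\sum_{A\in\mathcal P}\mathbb P(A)I(A)$.

Given $A$, each of $\xi$ and $\xi'$ has density at most $1/\mathbb P(A)$ with respect to $\gamma$. Divergence from a product measure is at least the sum of the marginal divergences. Hence
$$\sum_i\rho_i(A)^2\le2I(A),\qquad\sum_iq_i(A)\le2s.\tag{7}$$
Now condition on $A$, and apply Lemma 3 to the projections of $\xi_i'$ and $\xi_i$ on the direction of $m_i(A)$. Omitting the argument $A$, and using (6) and $\psi\le\rho$, we get
$$|m_i|\le5\psi(q_i,\rho_i)+3\rho_i\sqrt{q_i}\le\min\big\{8\rho_i,\ 5g(q_i)+8\rho_i\sqrt{q_i}\big\}.\tag{8}$$

Call block $i$ *tame in $A$* if $q_i(A)=1$ or $|m_i(A)|\le21\,g(q_i(A))$. A cell is tame if every block is tame in it, and a partition is tame if all its cells are. The partition into the individual values of $X$ is tame, since there each $q_i$ is $0$ or $1$.

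**Step 1: The mean of a tame cell is sparse plus diffuse.**

We claim that if $A$ is tame and $r^2\ge I(A)$, then
$$Lm(A)\in60\,\big(T(r)+T(r)+T(r)\big).\tag{9}$$

At most $2s$ blocks have $q_i=1$. By (7) and (8), the restriction of $m(A)$ to these blocks has length at most $8\sqrt2\,r\le12r$. It therefore lies in $12S(r)+12S(r)$.

Consider any other block. If $\rho_i^2\le q_i$, then
$$\rho_i\sqrt{q_i}\le\min(q_i,\rho_i)\le\psi(q_i,\rho_i)/\sqrt{\log2},$$
and (8) gives $|m_i|\le9\psi(q_i,\rho_i)$. If $\rho_i^2>q_i$, then tameness and (6) give $|m_i|\le30\,\psi(q_i,\sqrt{q_i})$. In both cases,
$$|m_i|\le30\,\psi\big(q_i,\min(\rho_i,1)\big)=60\,\psi\big(q_i/2,\ \min(\rho_i,1)/2\big).$$
By (7), the restriction of $m(A)$ to these blocks lies in $60D(r)$. Since $T(r)$ is star-shaped, (9) follows.

**Step 2: Restoring tameness at most doubles the entropy.**

Let $\mathcal P$ be tame, and let $\mathcal Q$ be any coarsening of $\mathcal P$. We construct a tame partition $\mathcal Q'$, coarser than $\mathcal P$ and finer than $\mathcal Q$, with $\mathsf H(\mathcal Q')\le2\mathsf H(\mathcal Q)$.

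Start from $\mathcal Q$. Whenever some block $i$ is not tame in a current cell $A$, split $A$ in two. Let $A^1$ be the union of the $\mathcal P$-cells in $A$ that have $q_i=1$, and let $A^0$ be the union of the rest.

Every union of $\mathcal P$-cells inside $A^1$ has $q_i=1$. Every $\mathcal P$-cell inside $A^0$ satisfies $|m_i|\le21g(q_i)$, and by concavity of $g$ so does every union of such cells. Thus both parts are nonempty, and block $i$ is tame in both parts and in all their descendants. The process therefore stops at a tame partition $\mathcal Q'$. For each fixed $i$, the cells that were split because of $i$ are disjoint.

Consider one split, and write $q=q_i(A)$ and $\rho=\rho_i(A)$. Since $|m_i(A)|>21g(q)$, inequality (8) forces $\rho\sqrt q>2g(q)$. Equivalently, $\rho^2>4q\log(e/q)$.

Let $\beta=\mathbb P(A^1\mid A)$, so that $\beta\le q$. The binary entropy of $\beta$ is at most $\beta\log(e/\beta)\le q\log(e/q)$. The split therefore increases the entropy of the partition by at most
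$$\tfrac14\,\mathbb P(A)\rho_i(A)^2\ \le\ \tfrac14\sum_{A'\in\mathcal Q',\,A'\subset A}\mathbb P(A')\rho_i(A')^2,$$
where we used convexity of KL divergence. Sum over all splits, using the disjointness noted above and (7):
$$\mathsf H(\mathcal Q')-\mathsf H(\mathcal Q)\le\tfrac14\sum_{A'\in\mathcal Q'}\mathbb P(A')\sum_i\rho_i(A')^2\le\tfrac12\mathsf H(\mathcal Q').$$
This gives $\mathsf H(\mathcal Q')\le2\mathsf H(\mathcal Q)$.

**Step 3: Building the chain.**

We construct successively coarser tame partitions $\mathcal P_J,\mathcal P_{J-1},\dots,\mathcal P_k$ with $\mathsf H(\mathcal P_j)\le28\cdot2^j$. Let $\mathcal P_J$ be the partition into the values of $X$, with $J>k$ large enough for this bound to hold.

Suppose that $\mathcal P_{j+1}$ has been constructed. Define the *level* $\ell(A)$ of a cell $A\in\mathcal P_{j+1}$ as the least integer $l\ge j$ with $I(A)\le28\cdot2^l$. Then $2^{\ell(A)}\le2^j+I(A)/14$. Viewing the level as a random variable, we obtain
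$$\mathbb E\,2^{\ell}\le2^j+\mathsf H(\mathcal P_{j+1})/14\le5\cdot2^j.\tag{10}$$

By (9) and (1), the vectors $Lm(A)$ of the cells of level $l$ lie in $60\sqrt{28}\,(T_l+T_l+T_l)$. This set can be covered by $2^{3\cdot2^l}$ balls of radius $Ce_l$. Assign each cell to one ball containing its vector, and merge the cells that have the same level and the same ball. Call the resulting partition $\mathcal Q$.

Comparing the law of $\ell-j$ with the distribution $t\mapsto2^{-t-1}$ on $\{0,1,\dots\}$ shows that its entropy is at most $(\log2)\,\mathbb E(\ell-j+1)$. This is at most $5\log2$, by (10) and the inequality $t+1\le2^t$ for integers $t\ge0$. Hence
$$\mathsf H(\mathcal Q)\le5\log2+3(\log2)\,\mathbb E\,2^{\ell}\le20(\log2)\,2^j\le14\cdot2^j .$$
Let $\mathcal P_j$ be the partition obtained by applying Step 2 to $\mathcal P_{j+1}$ and $\mathcal Q$. It is tame, and its entropy is at most $28\cdot2^j$.

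**Step 4: Summing the increments.**

Let $M_j=\mathbb E[LX\mid\mathcal P_j]$, so that $M_J=LX$. All $\mathcal P_{j+1}$-cells within one $\mathcal P_j$-cell were assigned to the same ball, and balls are convex. Thus $\|M_{j+1}-M_j\|\le2Ce_l$ on cells of level $l$. By (10), $\mathbb P(\ell=l)\le5\cdot2^{j-l}$, so
$$\mathbb E\|M_{j+1}-M_j\|^2\lesssim\sum_{l\ge j}2^{j-l}e_l^2.\tag{11}$$
For $A\in\mathcal P_k$, (9) and (1) give $\|Lm(A)\|^2\lesssim w_k^2\,(1+I(A)/2^k)$. Hence $\mathbb E\|M_k\|^2\lesssim w_k^2$. By Minkowski's inequality,
$$\big(\mathbb E\|LX\|^2\big)^{1/2}\lesssim w_k+\sum_{j\ge k}\sum_{l\ge j}2^{(j-l)/2}e_l\lesssim w_k+\sum_{l\ge k}e_l .$$

If the norm comes from an inner product, then $M_k$ and the martingale increments are orthogonal. Summing (11) then gives $\mathbb E\|LX\|^2\lesssim w_k^2+\sum_{l\ge k}e_l^2$.

Neither bound depends on the prior, so Lemma 2 completes the proof. ∎

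## C Proof for Convex Sets

The sets $T(r)$ of Theorem 3 are compact, symmetric and convex, and they satisfy (1) and (2).

For the lower bound, let $x=Lm$ with $m\in K$ and $|\Phi m|\le r$. The point mass at $m/40$ has all three properties of Lemma 1, with $K$ in place of $\Theta_s$. The proof of Theorem 1 then applies unchanged.

For the upper bound, Lemma 2 holds with the same proof. With $\xi'=Y-\Phi\theta'$, we now have $X=\theta-\theta'\in2K$ and $\Phi X=\xi'-\xi$. For any cell $A$, convexity gives $m(A)\in2K$.

For a unit vector $u$ and $t>0$, the Donsker–Varadhan inequality gives $t\,\mathbb E[\langle u,\xi\rangle\mid A]\le I(A)+t^2/2$. Hence $|\mathbb E[\xi\mid A]|\le\sqrt{2I(A)}$, and the same holds for $\xi'$. It follows that $|\Phi m(A)|\le3\sqrt{I(A)}$, and so $Lm(A)\in3\,T(\sqrt{I(A)})$.

Thus (9) holds for every cell, and Step 2 is not needed. Steps 3 and 4, with $\mathcal P_j=\mathcal Q$, give the bounds of Theorem 2. Corollary 1 follows as before. ∎
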